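\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newtheorem{rmrk}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mx}{\mathcal{X}}
\newcommand{\my}{\mathcal{Y}}
\newcommand{\mz}{\mathcal{Z}}
\newcommand{\mh}{\mathcal{H}}
\newcommand{\mg}{\mathcal{G}}
\newcommand{\ma}{\mathcal{A}}
\newcommand{\me}{\mathcal{E}}
\newcommand{\mn}{\mathcal{N}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qed}{\hfill$\blacksquare$}

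\begin{document}
\title{\bf Excess risk bounds without the curse of dimensionality\\ for deep learning under weak dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}:
We study learning from $\psi$-weakly dependent processes whose coefficients decay only like $r^{-\gamma}$.
Firstly, we extend to such processes the inequality $\sum_t I(W_t;U)\le I(W_1,\dots,W_n;U)$ between mutual informations, which is classical for independent variables. The extension costs no power of the size of the state space.
Secondly, we bound the excess risk over any class of uniformly H\"older predictors with metric entropy $\e\!\!\!\phantom{}$%
$O(\eps^{-p})$. The exponents obtained do not involve the input dimension, and tend to the i.i.d. exponents as $\gamma\to\infty$.
In time series regression, deep networks attain the i.i.d. minimax rate on composition classes as soon as $\gamma$ exceeds an explicit threshold, which is again free of the dimension. No estimator attains this rate when $\gamma<2/p$.

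\section{Introduction}
Suppose that $n$ consecutive values $Z_t=(X_t,Y_t)$, $t=1,\dots,n$, of a stationary process are observed, with inputs in a compact set $\mx\subset\mathbb{R}^d$ and real outputs. A loss $\ell$ being given, a predictor $h$ has risk and empirical risk
\[
R(h)=\E\,\ell(h(X_0),Y_0),\qquad \widehat R_n(h)=\frac1n\sum_{t=1}^n\ell(h(X_t),Y_t).
\]
If $h^*$ minimizes $R$, the excess risk of a learner $\widehat h$ is $R(\widehat h)-R(h^*)$. Our learners are empirical risk minimizers (ERM). The main hypothesis class is the set $\mh(L,N,S,B,F)$ of ReLU deep neural networks (DNNs) with at most $L$ hidden layers, width at most $N$, at most $S$ nonzero parameters, parameters bounded by $B$ and output bounded by $F$.

With independent data, the statistical case for DNNs is that they exploit hidden structure. If $h^*$ is a composition of smooth functions of a few variables, their rate of convergence does not depend on $d$ \cite{SH}. We ask whether this survives when the data are only $\psi$-weakly dependent in the sense of Doukhan and Louhichi \cite{DL}, with coefficients $O(r^{-\gamma})$ and with $\gamma$ not growing with $d$.

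This is the setting of Kengne \cite{K}. He assumes $\gamma>3$ in every dimension, and states the rate $n^{-1/\alpha}$, $\alpha>2+d/s$, for $s$-H\"older targets. His argument goes through an exponential inequality and a union bound, taken from \cite{KW1}. However, polynomial decay alone gives only polynomial tails, even for Markov chains \cite{DGM}, so we do not rely on that argument. With polynomial tails, a union bound handles polynomially many functions (compare \cite{AP}), whereas a net of a DNN class has $\exp(n^c)$ elements. One can instead discretize and couple with independent variables, but this costs a power of the number of cells \cite{Br}, and then $\gamma$ has to grow linearly with $d$.

The results available for large classes assume a stronger kind of dependence or a faster decay. See \cite{KFK,DM} for $\beta$-mixing, \cite{AK} for Markov chains with a pseudo-spectral gap, \cite{KW2} for geometric strong mixing and \cite{HLMH} for geometric $\tau$-mixing. Under $\psi$-weak dependence, the first generalization bound of \cite{KW1} requires a stretched exponential decay. Kurisu, Fukami and Koike \cite{KFK} obtain the minimax rate on composition classes under $\beta$-mixing, and leave $\psi$-weak dependence as an open problem.
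Our first contribution is the missing probabilistic tool:
\begin{itemize}
\item[(i)] We prove that a random variable which carries little information about a weakly dependent sample carries very little information about a typical observation (Theorems \ref{thm_info} and \ref{thm_psi}). This replaces both the exponential inequality and the coupling, and applies to exponentially many functions at once.
\end{itemize}
The second contribution is statistical:
\begin{itemize}
\item[(ii)] We derive excess risk bounds whose exponents are free of $d$, for every $\gamma>0$ and every uniformly H\"older class of polynomial entropy (Theorems \ref{thm_round}--\ref{thm_reg}). In regression with bounded inputs and known smoothness, DNNs reach the i.i.d. minimax rate on composition classes above an explicit threshold on $\gamma$ (Corollary \ref{cor_dnn}). Some threshold is necessary (Proposition \ref{prop_lower}).
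\end{itemize}
For example, let $h^*(x)=g(f_1(x_1)+\dots+f_d(x_d))$, with unknown functions $g,f_1,\dots,f_d$ in a ball of $\mathcal C^2$, and let the inputs be $\theta$- or $\eta$-weakly dependent. In every dimension, the rate $n^{-4/5}$ is attained when $\gamma>8$, and cannot be attained when $\gamma<4$. We do not determine the exact critical value.

Section 2 contains the notations and assumptions, Section 3 the information inequalities, and Section 4 the excess risk bounds. All proofs are in Section 5.

\section{Notations and assumptions}
\subsection{Some notations}
\begin{itemize}
\item $\|x\|=\max_i|x_i|$ and $\|h\|_{\infty,E}=\sup_{x\in E}|h(x)|$. The smallest size of an $\eps$-net of $\mh$ for $\|\cdot\|_{\infty,E}$, with centers in $\mh$, is $\mn(\mh,\eps,E)$. We omit $E$ when it is the unit cube.
\item For a function $g(z_1,\dots,z_u)$, $\lip(g)$ is its Lipschitz constant for the distance $\sum_i\|z_i-z_i'\|$.
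\item $\KL$ is the Kullback--Leibler divergence and $I(\cdot\,;\cdot)$ the mutual information, with natural logarithms. A random variable is \emph{finite} if it takes finitely many values.
\item For $W=(W_1,\dots,W_n)$, we write $W_{<t}=(W_1,\dots,W_{t-1})$ and $W_{>t}=(W_{t+1},\dots,W_n)$.
\item Let $1/\delta\in\N$, $z\in[0,1]^D$, and let $V$ be uniform on $[0,1)^D$. The \emph{random rounding} of $z$ is $q_\delta(z,V)=\delta\lfloor z/\delta+V\rfloor$, coordinatewise. It is a point of the grid $\delta\Z^D\cap[0,1]^D$ within $\delta$ of $z$, and its mean is $z$. We set $\widetilde Z_t=q_\delta(Z_t,V_t)$, where the $V_t$ are i.i.d. and independent of the data.
\end{itemize}

\subsection{Some assumptions and weak dependence}
Fix $K\ge1$, $\beta\in(0,1]$ and $p>0$. All predictors are defined on $[0,1]^d$ and bounded by $2K$, and empirical minimizers are assumed to exist and to be measurable. A function is called \emph{$\beta$-regular} if $|h|\le K$ and $|h(x)-h(x')|\le K\|x-x'\|^\beta$ on $[0,1]^d$.
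\begin{itemize}
\item[(\textbf{A1}):] $\mx\subset[0,1]^d$ and $\my\subset[0,1]$ are compact, and $Z_t\in\mz=\mx\times\my$.
\item[(\textbf{A2}):] $\ell$ is Lipschitz on $[-2K,2K]\times[0,1]$.
\end{itemize}
We use the standard normalization of weak dependence \cite{DL,Ded}.

\begin{Def}
A process $(Z_t)_{t\in\Z}$ is $\psi$-weakly dependent with coefficients $\epsilon(r)$ if
\[
\big|\cov\big(g_1(Z_{s_1},\dots,Z_{s_u}),g_2(Z_{t_1},\dots,Z_{t_v})\big)\big|\le\psi(\lip(g_1),\lip(g_2),u,v)\,\epsilon(r)
\]
for all Lipschitz $g_1,g_2$ bounded by $1$, all $r\ge1$, and all $s_1\le\dots\le s_u\le s_u+r\le t_1\le\dots\le t_v$.
\end{Def}
\begin{itemize}
\item[(\textbf{A3}):] The process is stationary and $\psi$-weakly dependent, and for some $\gamma>0$ and $\zeta\in\{0,1,2\}$,
\[ \epsilon(r)\le Kr^{-\gamma},\qquad \psi(a,b,u,v)\le(1+ua+vb)^\zeta .\]
\end{itemize}
The value $\zeta=1$ covers $\theta$-dependence ($\psi=vb$) and $\eta$-dependence ($\psi=ua+vb$). The value $\zeta=2$ covers $\kappa$-dependence ($\psi=uvab$) and $\lambda$-dependence ($\psi=ua+vb+uvab$). Strong mixing corresponds to $\psi=1$ and $\zeta=0$. No density is assumed to exist.
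\begin{itemize}
\item[(\textbf{A4}):] $\mg$ is a class of $\beta$-regular functions with $\log\mn(\mg,\eps,\mx)\le K\eps^{-p}$ for all $\eps\in(0,1]$.
\end{itemize}
An $s$-H\"older ball satisfies (A4) with $p=d/s$, and with any $p>d^*/s$ if $\mx$ has upper Minkowski dimension $d^*$.
The main example is a \emph{composition class} \cite{SH}. It consists of the functions $g_q\circ\dots\circ g_0$ in which each component of $g_i$ depends on at most $t_i$ variables and lies in a fixed $s_i$-H\"older ball. An error $\eps$ in $g_i$ changes the composition by $O(\eps^{\prod_{l>i}(s_l\wedge1)})$. Covering each component separately therefore gives (A4), for $K$ large enough, with
\begin{equation}\label{eq_comp}
p=\max_{0\le i\le q}\frac{t_i}{s_i\prod_{l>i}(s_l\wedge1)},\qquad \beta=\prod_{i=0}^q(s_i\wedge1).
\end{equation}

Throughout, $\nu>0$ is arbitrarily small. The constants $C$ may depend on $\nu$, on the dimension, on $\ell$ and on the constants in the assumptions. They depend neither on $n$ nor, otherwise, on the law of the process.

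\section{An information inequality for weakly dependent observations}
Let $W=(W_1,\dots,W_n)$ have coordinates in a set $\ma$ with $m$ elements. Stationarity is not required. Set
\[
\alpha=\max_t\ \sup_{|g|,|g'|\le1}\big|\cov\big(g(W_{<t}),g'(W_{>t})\big)\big| .
\]

\begin{thm}\label{thm_info}
Let $Q\ge2$ and $k=\lceil\log_2(4mn)\rceil$. Every finite random variable $U$ satisfies
\begin{equation}\label{eq_info}
\sum_{t=1}^n I(W_t;U)\le\Lambda\,\big(I(W;U)+1+n\alpha Q\big),\qquad \Lambda=(4k)^{4+2\log(mn)/\log Q}.
\end{equation}
\end{thm}

If $m$ is at most a power of $n$, however large, the choice $Q=2n^\nu$ makes $\Lambda$ a power of $\log n$.
For comparison, the chain rule gives (\ref{eq_info}) with $\Lambda=1$ and the remainder $\sum_tI(W_t;W_{<t})$. This remainder can be of order $n$ when $\alpha$ is as small as $m^{-1/2}$. It is so for the Markov chain on the nonzero vectors of $\mathbb F_2^l$ which jumps to a uniform vector orthogonal to the current one.

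For $H\ge1$ and $\delta\in(0,1]$, put
\[
\Delta_n(H,\delta)=\Big(\frac{H^{\gamma+\zeta}}{\delta^{\zeta}\,n^{\gamma}}\Big)^{1/(1+\gamma+\zeta)} .
\]
This quantity does not involve the dimension, and tends to the i.i.d. value $H/n$ as $\gamma\to\infty$.

\begin{thm}\label{thm_psi}
Let $(Z_t)$ take values in $[0,1]^D$ and satisfy (A3), and let $b>0$. There is a constant $C$ such that, for all $n\ge2$, $H\ge1$, all $\delta\ge n^{-b}$ with $1/\delta\in\N$, and every random variable $U$ with at most $e^H$ values,
\[
\frac1n\sum_{t=1}^nI(\widetilde Z_t;U)\le Cn^\nu\Delta_n(H,\delta).
\]
\end{thm}

In the applications, $U$ is the index of a function selected from the data. Bounding a selection bias by mutual information goes back to \cite{RZ,XR}, and the use of the individual terms $I(Z_t;U)$ to \cite{BZV}.

\section{Excess risk bounds}
All the exponents are expressed through
\[
c_1=2(1+\gamma+\zeta),\qquad c_2=p(\gamma+\zeta)+\zeta/\beta,\qquad \rho=\frac{\gamma}{\max(c_1,c_2)} .
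\]

We start with an arbitrary class $\mh$. Its elements need not be regular, which matters for DNNs, whose Lipschitz constants can be very large. The \emph{rounded ERM} is
\begin{equation}\label{eq_round}
\widehat h(x)=\widetilde h\big(q_\delta(x,V)\big),\quad\text{where $\widetilde h$ minimizes }\ \frac1n\sum_{t=1}^n\ell\big(h(\widetilde X_t),\widetilde Y_t\big)\ \text{ over }\mh,
\end{equation}
and $V$ is a further independent uniform vector.

\begin{thm}\label{thm_round}
Assume (A1)--(A3), and let $h^*$ be $\beta$-regular. Take $\delta$ as in Theorem \ref{thm_psi}, $H=1+\log\mn(\mh,\delta^2)$ and $\eps=\inf_{h\in\mh}\|h-h^*\|_\infty$. The rounded ERM satisfies
\[
\E R(\widehat h)-R(h^*)\le C\big(\eps+\delta^\beta+n^\nu\Delta_n(H,\delta)^{1/2}\big).
\]
If $\ell(u,y)=(u-y)^2$ and $h^*(X_0)=\E[Y_0|X_0]$, then
\[
\E R(\widehat h)-R(h^*)\le C\big(\eps^2+\delta^{2\beta}+n^\nu\Delta_n(H,\delta)\big).
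\]
\end{thm}

We say that $\mh$ is \emph{$\eps$-close} to $\mg$ if each element of either class is within $\eps$ of an element of the other, for $\|\cdot\|_{\infty,\mx}$. For such classes no rounding is needed, and the rate improves.

\begin{thm}\label{thm_erm}
Assume (A1)--(A4). Then
\[ \E\sup_{h\in\mg}|\widehat R_n(h)-R(h)|\le Cn^{-\rho+\nu}.\]
Consequently, the ERM over a class that is $\eps$-close to $\mg$ satisfies $\E R(\widehat h)-\inf_{\mg}R\le C(\eps+n^{-\rho+\nu})$.
\end{thm}

As $\gamma\to\infty$, $\rho$ tends to $\min(1/2,1/p)$, the exponent given by chaining for i.i.d. data. In regression, a finite $\gamma$ already gives the i.i.d. rate. The next assumption includes nonlinear autoregressions with bounded inputs.
\begin{itemize}
\item[(\textbf{A5}):] $X_t\in\mx\subset[0,1]^d$ and $Y_t=h^*(X_t)+\xi_t$ with $h^*\in\mg$. For all real $z$,
\[ \E\big[e^{z\xi_t}\,\big|\,(X_s)_{s\le t},(\xi_s)_{s<t}\big]\le e^{Kz^2/2}.\]
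\end{itemize}
The outputs may now be unbounded. For the squared loss, the excess risk of $h$ is $\|h-h^*\|_2^2$, where $\|\cdot\|_2$ is the $L^2$ norm under the law of $X_0$.

\begin{thm}\label{thm_reg}
Assume (A4) and (A5), and let $(X_t)$ satisfy (A3). Let $\mh$ be $\eps$-close to $\mg$. The least squares estimator over $\mh$ satisfies
\begin{equation}\label{eq_reg}
\E\|\widehat h-h^*\|_2^2\le C\Big(\eps^2+\frac{1+\log\mn(\mh,1/n,\mx)}{n}+n^{-2\rho+\nu}\Big).
\end{equation}
Suppose moreover that
\begin{equation}\label{eq_thr}
\gamma>\gamma^*:=\max\Big\{\frac{2(1+\zeta)}{p},\ \frac\zeta2\Big(p+\frac1\beta\Big)\Big\},
\end{equation}
and let $\mh$ be a minimal $n^{-1/(2+p)}$-net of $\mg$. Then $\E\|\widehat h-h^*\|_2^2\le Cn^{-2/(2+p)}$.
\end{thm}

Now let $\mg$ be a composition class, with $p$ and $\beta$ as in (\ref{eq_comp}). We use two facts from \cite{SH}. First, for $C_0$ large enough and all $\eps\in(0,1/2]$, each element of $\mg$ is uniformly within $\eps$ of a network in
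\[
\mh_\eps=\mh\big(C_0\log(1/\eps),\ C_0\eps^{-p},\ C_0\eps^{-p}\log(1/\eps),\ 1,\ 2K\big).
\]
This follows by applying Theorem 5 of \cite{SH} to each component and composing with its Lemma 3. Second, by its Lemma 5, $\log\mn(\mh_\eps,\eps')\le C\eps^{-p}\log^3(1/(\eps\eps'))$ for $\eps'\in(0,1]$.
Let $\mh^\circ_\eps$ consist of the networks in $\mh_\eps$ that are within $\eps$ of an element of $\mg$. It is $\eps$-close to $\mg$. Substitution in the three theorems gives the following rates.

\begin{cor}\label{cor_dnn}
Let the minimizer $h^*$ belong to a composition class $\mg$.
\begin{itemize}
\item[(a)] Under (A1)--(A3), take $\eps=n^{-\gamma/(c_1+c_2)}$ and $1/\delta=\lceil\eps^{-1/\beta}\rceil$. The rounded ERM over $\mh_\eps$ has expected excess risk $O(n^{-\gamma/(c_1+c_2)+\nu})$. For the squared loss, it is $O(n^{-2\gamma/(c_1+c_2)+\nu})$.
\item[(b)] Under (A1)--(A3), take $\eps=n^{-\rho}$. The ERM over $\mh^\circ_\eps$ has expected excess risk $O(n^{-\rho+\nu})$.
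\item[(c)] Under (A5), let $(X_t)$ satisfy (A3) with $\gamma>\gamma^*$, and take $\eps=n^{-1/(2+p)}$. Least squares over $\mh^\circ_\eps$ has expected excess risk $O(n^{-2/(2+p)}\log^3n)$. The logarithm disappears if one keeps only one approximating network for each element of a minimal $\eps$-net of $\mg$.
\end{itemize}
\end{cor}

The rate in (c) is optimal. Indeed, by Theorem 3 of \cite{SH}, the minimax risk is at least $cn^{-2/(2+p)}$ for i.i.d. uniform inputs and standard Gaussian errors, provided that the H\"older radius is large and that no $t_i$ exceeds the input dimension of an earlier layer. A condition on $\gamma$ cannot be avoided either.

\begin{prop}\label{prop_lower}
Suppose that two functions of $\mg$ agree at one point of $\mx$ and differ at another. Fix $\gamma>0$ and any one of the five functions $\psi$ listed after (A3). There is $c>0$ such that, for every $n$ and every estimator $\widehat h$, some model satisfying (A5), with ergodic inputs satisfying (A3), has
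\[ \E\|\widehat h-h^*\|_2^2\ge c\,n^{-\gamma/(1+\gamma)} .\]
In particular, the rate $n^{-2/(2+p)}$ is not attainable when $\gamma<2/p$.
\end{prop}

\begin{rmrk}\rm
The critical decay exponent for the i.i.d. rate thus lies in $[2/p,\gamma^*]$, in every dimension. For $\beta=1$ and $p\le2$, the two ends differ by the factor $1+\zeta$. For $\zeta=0$ they coincide, and the minimax exponent on the composition classes above is exactly $\min\{2/(2+p),\gamma/(1+\gamma)\}$. For $\zeta>0$ the critical value remains open, and we do not claim that the exponents in (a) and (b) are optimal at finite $\gamma$.
\end{rmrk}

\section{Proofs of the main results}
\subsection{Proof of Theorem \ref{thm_info}}
Put $\me=1+n\alpha Q$. Let $e_t$ be the unit mass at $W_t$, and let $\mu_t=\E e_t$ be the law of $W_t$.

The idea is as follows. From the point of view of $U$, one may replace $e_t$ by its conditional mean given the past, or given the future. We show that if a replacement based on the future has a bounded norm, then there is a replacement based on the past whose norm is $Q$ times smaller, and conversely. After about $\log(mn)/\log Q$ reversals of time, the replacement is close to $\mu_t$.

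\medskip\noindent\textbf{Step 1: preliminaries.}
For nonnegative vectors $a,b$ indexed by $\ma$, write $a(S)=\sum_{x\in S}a(x)$ and
\[ \dd^2(a,b)=\sum_x\big(\sqrt{a(x)}-\sqrt{b(x)}\big)^2 .\]
The function $\dd^2$ is jointly convex, is at most $\|a-b\|_1$, and satisfies $\dd(a+c,b+c)\le\dd(a,b)$ for $c\ge0$. For probability vectors, $\dd^2\le\KL$. Also,
\begin{equation}\label{eq_set}
a(S)\le2b(S)+2\dd^2(a,b)\qquad\text{for all }S\subset\ma .
\end{equation}

A \emph{forecast} is a sequence $a=(a_t)_{t\le n}$ of random nonnegative vectors with $\E a_t\le\mu_t$. Thus $a_t$ vanishes outside the support of $\mu_t$. On this support we use the inner product $\langle a,b\rangle_t=\sum_xa(x)b(x)/\mu_t(x)$ and its norm $\|\cdot\|_t$. For two forecasts, set
\[
\dd_U(a,b)=\Big(\sum_t\E\,\dd^2\big(\E[a_t|U],\E[b_t|U]\big)\Big)^{1/2}.
\]
This is a pseudometric, and $\dd_U^2(a,b)\le\sum_t\E\,\dd^2(a_t,b_t)$ by Jensen's inequality.

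\begin{lem}\label{lem_basic}
(a) For finite random variables $U_1,\dots,U_n$ and $a_t=\E[e_t|U_t]$,
\[
\sum_t\E\,\dd^2(a_t,\mu_t)\le\sum_tI(W_t;U_t)\le k\Big(1+\sum_t\E\,\dd^2(a_t,\mu_t)\Big).
\]
(b) Let $G$ be a function of $W_{<t}$ and of randomness independent of $W$, and let $G'$ be a function of $W_{>t}$. If they take values in a Euclidean space, with norms at most $M$ and $M'$, then
\[ |\E\langle G,G'\rangle-\langle\E G,\E G'\rangle|\le2\alpha MM'.\]
\end{lem}

\noindent\emph{Proof.} (a) The first inequality is $\dd^2\le\KL$. For the second, $I(W_t;U_t)=\sum_x\mu_t(x)\,\E f(a_t(x)/\mu_t(x))$, where
\[ f(z)=z\log z-z+1\le\big(2+\log\max(z,1)\big)(\sqrt z-1)^2 .\]
If $\mu_t(x)\ge1/(mn)$, then $z\le mn$ and the first factor is at most $k$. Any other pair $(t,x)$ contributes at most $\mu_t(x)\log(1/\mu_t(x))\le k/(mn)$, because $a_t(x)\le1$. There are at most $mn$ such pairs.

(b) Average $G$ over the independent randomness. Then apply Grothendieck's inequality, whose real constant is less than $2$ \cite{Pi}, to the matrix $\PP(W_{<t}=i,W_{>t}=j)-\PP(W_{<t}=i)\PP(W_{>t}=j)$. Covariance inequalities of this type are classical \cite{DP}. \qed

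\medskip\noindent\textbf{Step 2: repeated resampling of a forecast.}
Fix $\pi\in(0,1]$. Let $\omega=(\omega^j_t)$ be i.i.d. uniform variables, independent of $(W,U)$. Start from $T^0=W$ and $b^0_t=\E[e_t|W_{<t}]$. For $j=1,\dots,k$, use $\omega^j_t$ to draw $T^j_t\in\ma\cup\{*\}$, equal to $x\in\ma$ with probability $\pi b^{j-1}_t(x)$ and to $*$ otherwise. Set
\[ a^j_t=\E[b^{j-1}_t\,|\,T^j_{<t}],\]
and let $b^j_t$ be any function of $T^j_{<t}$ with $0\le b^j_t\le a^j_t$. The construction does not depend on $U$. By induction, $T^j_{<t}$ is a function of $W_{<t}$ and $\omega$.

\begin{lem}\label{lem_res}
For $j=1,\dots,k$:
\begin{itemize}
\item[(a)] $a^j_t\le\E[e_t|T^j_{<t}]$.
\item[(b)] $\dd_U^2(e,b^0)\le I(W;U)$ and $\dd_U^2(b^{j-1},a^j)\le I(W;U)/\pi$.
\item[(c)] $I(W;T^j)\le1+\pi k\sum_t\E\,b^{j-1}_t(\ma)$.
\item[(d)] If $b^i=a^i$ for all $i\ge1$, then (a) is an equality and $I(W;T^j)\le\pi\sum_tI(W_t;T^{j-1}_{<t})$.
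\end{itemize}
\end{lem}

\noindent\emph{Proof.} (a) The variable $T^j_{<t}$ is a function of $T^{j-1}_{<t}$ and $\omega^j$. It is therefore independent of $W$ given $T^{j-1}_{<t}$. Conditioning the induction hypothesis $b_t^{j-1}\le\E[e_t|T^{j-1}_{<t}]$ on $T^j_{<t}$ gives (a), with equality in the case (d).

(b) On $\ma$, the law of $T^j_t$ given $(T^j_{<t},U)$ is $\pi\E[b^{j-1}_t|T^j_{<t},U]$, and its law given $T^j_{<t}$ is $\pi a^j_t$. Using $\KL\ge\dd^2$ and then Jensen's inequality,
\[
I(T^j_t;U\,|\,T^j_{<t})\ge\pi\,\E\,\dd^2\big(\E[b^{j-1}_t|T^j_{<t},U],a^j_t\big)\ge\pi\,\E\,\dd^2\big(\E[b^{j-1}_t|U],\E[a^j_t|U]\big).
\]
The left sides add up to $I(T^j;U)\le I(W;U)$. The same computation with $W$ in place of $T^j$ gives the bound for $b^0$.

(c) Let $w=\pi\E\,b^{j-1}_t(\ma)$. The entropy of $T^j_t$ is at most $w\log(em/w)\le w\log(emn)+1/n$. Sum over $t$ and use $\log(emn)\le k$.

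(d) Given $T^{j-1}$, the $T^j_t$ are independent with laws $(\pi b^{j-1}_t,1-\pi)$. Comparison with the product of the laws $(\pi\mu_t,1-\pi)$ gives
\[ I(W;T^j)\le I(T^{j-1};T^j)\le\pi\sum_t\E\,\KL(b^{j-1}_t\|\mu_t)=\pi\sum_tI(W_t;T^{j-1}_{<t}). \]
\qed

Part (b) is the usual chain rule bound for sequential prediction. Its use on randomly revealed coordinates is in the spirit of the pinning lemma \cite{Mo,RT}.

\medskip\noindent\textbf{Step 3: reversing time reduces the norm.}
A forecast $\varphi$ is \emph{forward} if each $\varphi_t$ is a function of $W_{<t}$, and \emph{backward} if each $\varphi_t$ is a function of $W_{>t}$. We say that it has \emph{type} $(A,M)$, where $A\ge2$, if $\|\varphi_t\|_t\le M$ almost surely for all $t$, and if
\begin{equation}\label{eq_type}
\dd_U^2(e,\varphi)\le A\big(I(W;U)+\me\big)
\end{equation}
for \emph{every} finite $U$, on any extension of the probability space.

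\begin{lem}\label{lem_rev}
If there is a backward forecast of type $(A,M)$ with $M\ge2kQ$, then there is a forward forecast of type $(33k^3A,M/Q)$. The same holds with the two directions exchanged.
\end{lem}

\noindent\emph{Proof.} The coefficient $\alpha$ is invariant under time reversal, so it suffices to treat a backward forecast $\varphi$. Put $\tau=(M/(kQ))^2\ge4$. Run Step 2 with $\pi=1/(8Ak)$, keeping at each round only the part of high density:
\[
S^j_t=\{x:\ a^j_t(x)>\tau\mu_t(x)\},\qquad b^j_t=a^j_t\ind_{S^j_t},\qquad c^j_t=a^j_t-b^j_t .
\]
We first show that the remaining mass $m_j=\sum_t\E\,b^j_t(\ma)$ decreases geometrically.

The set $S^j_t$ is a function of $T^j_{<t}$. We use Lemma \ref{lem_res}(a), then (\ref{eq_set}) conditionally on $T^j$, and then (\ref{eq_type}) with $T^j$ in the role of $U$:
\[
m_j\le\sum_t\PP(W_t\in S^j_t)\le2\sum_t\E\,\varphi_t(S^j_t)+2A\big(I(W;T^j)+\me\big).
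\]
Next, $\varphi_t(S^j_t)=\langle\mu_t\ind_{S^j_t},\varphi_t\rangle_t$, and
\[ \|\mu_t\ind_{S^j_t}\|_t^2=\mu_t(S^j_t)\le b^j_t(\ma)/\tau\le1/\tau .\]
Since $\E\varphi_t\le\mu_t$, Lemma \ref{lem_basic}(b) yields
\[
\E\,\varphi_t(S^j_t)\le\E\,\mu_t(S^j_t)+2\alpha M/\sqrt\tau\le\tfrac14\E\,b^j_t(\ma)+2k\alpha Q .
\]
With Lemma \ref{lem_res}(c), we obtain $m_j\le\frac12m_j+4k\me+2A(\pi km_{j-1}+2\me)$. As $k+A\le kA$, this gives
\[ m_j\le\tfrac12m_{j-1}+8kA\me .\]
Since $m_0=n\le2^k$, it follows that $m_k\le17kA\me$.

Let $c=c^1+\dots+c^k$. We pass from $e$ to $c$ by replacing $e$ with $b^0$, then each $b^{j-1}$ with $a^j=c^j+b^j$, and finally deleting $b^k$. By Lemma \ref{lem_res}(b), for every $U$,
\[
\dd_U(e,c)\le\big(1+k/\sqrt\pi\big)\sqrt{I(W;U)}+\sqrt{m_k}\le\sqrt{16k^3A\,I(W;U)}+\sqrt{17kA\me}.
\]
Hence $\dd_U^2(e,c)\le33k^3A(I(W;U)+\me)$. Moreover, $\E c_t=\mu_t-\E b^k_t\le\mu_t$. Also $\|c^j_t\|_t^2\le\tau c^j_t(\ma)\le\tau$, so that $\|c_t\|_t\le k\sqrt\tau=M/Q$.

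Finally, put $\varphi'_t=\E[c_t|W]$. This is a function of $W_{<t}$, and it obeys the same norm bound. Since $\omega$ is independent of $(W,U)$, we have $\E[\varphi'_t|U]=\E[c_t|U]$. So $\varphi'$ is the required forecast. \qed

\medskip
To start the iteration, take $\E[e_t|W_{<t}]$ and delete the coordinates $x$ with $\mu_t(x)<1/(mn)$. The expected mass deleted, summed over $t$, is at most $1$. By Lemma \ref{lem_res}(b), the resulting forecast has type $(2,\sqrt{mn})$.
Apply Lemma \ref{lem_rev} as long as $M\ge2kQ$. This stops after $N\le\log(mn)/(2\log Q)$ applications. Reversing time if necessary, we are left with a backward forecast $\varphi$ of type $(A,2kQ)$, where $A=2(33k^3)^N$.

\medskip\noindent\textbf{Step 4: conclusion.}
Run Step 2 once more, with $\pi=1/(6Ak)$ and $b^j=a^j$, so that $a^j_t=\E[e_t|T^j_{<t}]$. Put
\[ J_j=\sum_tI(W_t;T^j_{<t}),\qquad \bar\varphi_t=\E[\varphi_t|T^j_{<t}].\]
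We compare $a^j_t$ with $\mu_t$ by way of $\bar\varphi_t$ and $\E\varphi_t$.

By Jensen's inequality, (\ref{eq_type}) and Lemma \ref{lem_res}(d),
\[ \sum_t\E\,\dd^2(a^j_t,\bar\varphi_t)\le\dd^2_{T^j}(e,\varphi)\le A(\pi J_{j-1}+\me).\]
Let $\sigma_t$ be the vector of signs of $\bar\varphi_t-\E\varphi_t$. It is a function of $T^j_{<t}$, and $\|\mu_t\sigma_t\|_t\le1$. By Lemma \ref{lem_basic}(b),
\[ \E\,\dd^2(\bar\varphi_t,\E\varphi_t)\le\E\|\bar\varphi_t-\E\varphi_t\|_1=\E\langle\mu_t\sigma_t,\varphi_t-\E\varphi_t\rangle_t\le4k\alpha Q .\]
Lastly, (\ref{eq_type}) with a constant $U$ gives $\sum_t\dd^2(\E\varphi_t,\mu_t)\le A\me$.

These three bounds and Lemma \ref{lem_basic}(a) give
\[
J_j\le k\big(1+3A\pi J_{j-1}+6A\me+12k\me\big)\le\tfrac12J_{j-1}+10k^2A\me .
\]
As $J_0\le n\log m\le2^k$, we get $J_k\le21k^2A\me$. Now $\dd_U^2(a^k,\mu)\le J_k$, so Lemma \ref{lem_res}(b) gives, for every $U$,
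\[
\dd_U^2(e,\mu)\le\Big(\big(1+k/\sqrt\pi\big)\sqrt{I(W;U)}+\sqrt{J_k}\Big)^2\le33k^3A\big(I(W;U)+\me\big).
\]
By Lemma \ref{lem_basic}(a), $\sum_tI(W_t;U)\le34k^4A(I(W;U)+\me)$. Since $34k^4A\le(4k)^{4+3N}\le\Lambda$, the theorem is proved. \qed

\subsection{Proof of Theorem \ref{thm_psi}}
For discrete variables, weak dependence gives bounds on mixing coefficients \cite{DFL}. Random rounding allows the same argument here. We have
\[ \PP\big(q_\delta(z,V)\ne q_\delta(z',V)\big)\le D\|z-z'\|/\delta .\]
So a function of rounded observations that is bounded by $1$ becomes $(2D/\delta)$-Lipschitz once it is averaged over the $V_t$. Averaging does not change the covariance of two functions of disjoint sets of observations.

Fix an integer $r\in[1,n]$ and split $\{1,\dots,n\}$ into residue classes modulo $r$. Each class has at most $2n/r$ elements. By (A3), the rounded observations in one class satisfy
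\[ \alpha\le C\big(n/(r\delta)\big)^\zeta r^{-\gamma}.\]
They take $m\le(2n^b)^D$ values. Apply Theorem \ref{thm_info} to each class with $Q=2n^{\nu/2}$, so that $\Lambda\le Cn^{\nu/2}$. Since $I(W;U)\le H$, summing over the classes gives
\[
\frac1n\sum_tI(\widetilde Z_t;U)\le Cn^\nu\Big(\frac{rH}n+\Big(\frac n{r\delta}\Big)^\zeta r^{-\gamma}\Big).
\]
Write $\Delta=\Delta_n(H,\delta)$. Both terms in the bracket equal $\Delta$ at
\[ r_*=n\Delta/H=\big(n^{1+\zeta}\delta^{-\zeta}/H\big)^{1/(1+\gamma+\zeta)}.\]
If $\Delta<1$, then $H\le n$ and $1\le r_*\le n$, and we take $r=\lceil r_*\rceil$. If $\Delta\ge1$, the bound $I(\widetilde Z_t;U)\le\log m$ suffices. \qed

\medskip
We record three consequences. Let $\mu$ be the law of $\widetilde Z_0$, and let $(g_u)$ be functions on its support, indexed by the values of $U$ and bounded by $M$. Put
\[ \mathsf{emp}=\E\,\frac1n\sum_tg_U(\widetilde Z_t),\qquad \mathsf{pop}=\E\,\mu(g_U).\]
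For a probability vector $a$, the identity $a-\mu=2\sqrt\mu(\sqrt a-\sqrt\mu)+(\sqrt a-\sqrt\mu)^2$ gives
\[ |a(g)-\mu(g)|\le2\dd(a,\mu)\,\mu(g^2)^{1/2}+M\dd^2(a,\mu)\le4M\dd(a,\mu).\]
Apply this to $g=g_U$ and to the law $a$ of $\widetilde Z_t$ given $U$, for which $\E\,\dd^2(a,\mu)\le I(\widetilde Z_t;U)$. By the Cauchy--Schwarz inequality and Theorem \ref{thm_psi},
\begin{equation}\label{eq_slow}
|\mathsf{emp}-\mathsf{pop}|\le CMn^\nu\Delta_n(H,\delta)^{1/2}.
\end{equation}
If $\mu(g_u^2)\le M'\mu(g_u)$ for all $u$, then $2\dd\,\mu(g^2)^{1/2}\le\frac12\mu(g)+2M'\dd^2$, and so
\begin{equation}\label{eq_fast}
\mathsf{pop}\le2\,\mathsf{emp}+C(M+M')n^\nu\Delta_n(H,\delta).
\end{equation}
Finally, if $U$ is a function of the unrounded data, it is independent of the $V_t$. In that case $g_U(\widetilde Z_t)$ may be replaced in $\mathsf{emp}$ by its average over $V_t$.

\subsection{Proof of Theorem \ref{thm_round}}
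Let $h_U$ be an element of a minimal $\delta^2$-net of $\mh$ within $\delta^2$ of $\widetilde h$. Fix $h_0\in\mh$. Write $\ell_h(x,y)=\ell(h(x),y)$ and $\Delta=\Delta_n(H,\delta)$. By the definition of $\widetilde h$,
\begin{equation}\label{eq_basic}
\E\,\frac1n\sum_t\ell_{h_U}(\widetilde Z_t)\le\mu(\ell_{h_0})+C\delta^2 .
\end{equation}
Rounding moves the output by at most $\delta$, so (\ref{eq_round}) gives $\E R(\widehat h)\le\E\mu(\ell_{h_U})+C\delta$. The regularity of $h^*$ gives $\mu(\ell_{h_0})\le R(h^*)+C(\|h_0-h^*\|_\infty+\delta^\beta)$. The first claim follows from (\ref{eq_basic}) and (\ref{eq_slow}), on taking the infimum over $h_0$.

For the squared loss, let $\bar h(x)=\E[\widetilde Y_0|\widetilde X_0=x]$. Rounding is unbiased and independent across coordinates, so $\bar h(x)=\E[h^*(X_0)|\widetilde X_0=x]$. Hence $|\bar h-h^*|\le K\delta^\beta$ on the support of $\widetilde X_0$. The functions $g_h=\ell_h-\ell_{\bar h}$ are bounded and satisfy
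\[ \mu(g_h)=\E(h-\bar h)^2(\widetilde X_0),\qquad \mu(g_h^2)\le C\mu(g_h).\]
By (\ref{eq_fast}) and (\ref{eq_basic}), $\E\mu(g_{h_U})\le2\mu(g_{h_0})+C(\delta^2+n^\nu\Delta)$. It remains to note that
\[
\mu(g_{h_0})\le2\|h_0-h^*\|^2_\infty+C\delta^{2\beta},\qquad \E R(\widehat h)-R(h^*)\le2\E\mu(g_{h_U})+C\delta^{2\beta}.
\]
\qed

\subsection{Proof of Theorem \ref{thm_erm}}
Let $P$ be the law of $Z_0$ and $P_n$ the empirical measure. We chain simultaneously in $\mg$ and in the mesh of the grid. Put $\delta_j=2^{-j}$ and $a_j=\delta_j^\beta$, and let $J$ be the first index with $a_J\le n^{-\rho}$. Then $a_j\in[n^{-\rho}/2,1]$ for $j\le J$.

Define $\Pi_jf(z)=\E f(q_{\delta_j}(z,V))$. This is the interpolant of $f$ that is affine in each variable on every cube of the grid of mesh $\delta_j$. The grids are nested, so $\Pi_j\Pi_{j-1}=\Pi_{j-1}$.

For $h\in\mg$, let $h_j$ be a nearest element of a minimal $a_j$-net of $\mg$. Set $g_0=\ell_{h_0}$ and $g_j=\ell_{h_j}-\Pi_{j-1}\ell_{h_{j-1}}$ for $j\ge1$. By (A2) and $\beta$-regularity,
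\[
\sum_{j=0}^J\Pi_jg_j=\Pi_J\ell_{h_J},\qquad \|\ell_h-\Pi_J\ell_{h_J}\|_{\infty,\mz}\le Ca_J,
\]
and $|g_j|\le Ca_j$ at all grid points within $\delta_j$ of $\mz$.

As $h$ ranges over $\mg$, there are at most $e^{H_j}$ functions $\pm g_j$, with $H_j=Ca_j^{-p}$. Let $U$ select the one that maximizes $(P_n-P)\Pi_j(\pm g_j)$. It is a function of the unrounded data, so (\ref{eq_slow}) with mesh $\delta_j$ gives
\[
\E\sup_{h\in\mg}|(P_n-P)\Pi_jg_j|\le Cn^\nu a_j\Delta_n(H_j,\delta_j)^{1/2}.
\]
For $a\in[n^{-\rho}/2,2K]$, we have
\begin{equation}\label{eq_level}
a\,\Delta_n(a^{-p},a^{1/\beta})^{1/2}=a^{1-c_2/c_1}\,n^{-\gamma/c_1}\le Cn^{-\rho},
\end{equation}
where the formula for $\Delta_n$ is used for all positive arguments. Indeed, the middle term is monotone in $a$. The bound holds at $a=1$ because $\rho c_1\le\gamma$, and at $a=n^{-\rho}$ because $\rho c_2\le\gamma$.

There are $O(\log n)$ levels and $\nu$ is arbitrary, so the first claim follows by summation. The second follows because $R$ and $\widehat R_n$ are Lipschitz for $\|\cdot\|_{\infty,\mx}$. \qed

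\subsection{Proof of Theorem \ref{thm_reg}}
Here $P$ is the law of $X_0$, $P_n$ is the empirical measure of the inputs, and only the inputs are rounded.

\medskip\noindent(1) \emph{Error in the empirical norm.} This part is standard and does not use (A3). Put $f=\widehat h-h^*$, and choose $h_0\in\mh$ within $\eps$ of $h^*$. The inequality $\widehat R_n(\widehat h)\le\widehat R_n(h_0)$ gives $\E P_nf^2\le\eps^2+\frac2n\E\sum_t\xi_tf(X_t)$. Equivalently,
\[
\E P_nf^2\le2\eps^2+\frac1n\E\,\Gamma(f),\qquad \Gamma(g)=\sum_t\big(4\xi_tg(X_t)-g(X_t)^2\big).
\]
For a fixed $g$, (A5) and successive conditioning give $\E\exp(\Gamma(g)/(8K))\le1$. The expected maximum of $\Gamma$ over a minimal $(1/n)$-net of $\mh-h^*$ is therefore at most $8K\log\mn(\mh,1/n,\mx)$. Moving $f$ to this net changes $\E\Gamma(f)$ by at most $C$. Hence
\begin{equation}\label{eq_emp}
\E P_nf^2\le2\eps^2+C\,\frac{1+\log\mn(\mh,1/n,\mx)}{n}.
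\end{equation}

\noindent(2) \emph{Comparison of the two norms.} We claim that every data-dependent $g\in\mg-h^*$ satisfies
\begin{equation}\label{eq_norms}
\E Pg^2\le C\,\E P_ng^2+Cn^{-2\rho+\nu}.
\end{equation}
Consider the levels $a=2K2^{-j}\ge n^{-\rho}$, $j\ge0$. For each of them, let $\delta$ be the largest inverse of an integer with $2K\delta^\beta\le a/8$. Let $g_U$ be an element of a minimal $(a/8)$-net of $\mg-h^*$ within $a/8$ of $g$. Let $S_U$ be the set of grid points where $|g_U|\ge3a/4$.

For $x\in\mx$, we have $|g_U(q_\delta(x,V))-g(x)|\le a/4$. Therefore
\[
\ind\{|g(x)|\ge a\}\le\ind\{q_\delta(x,V)\in S_U\}\le\ind\{|g(x)|\ge a/2\}.
\]
Apply (\ref{eq_fast}) to the indicators of the sets $S_u$, with $M=M'=1$ and $H=Ca^{-p}$. In view of (\ref{eq_level}),
\[
a^2\,\E P(|g|\ge a)\le2a^2\,\E P_n(|g|\ge a/2)+Cn^{-2\rho+\nu}.
\]
For $y\in[0,2K]$, sums over the levels satisfy
\[ y^2\le4n^{-2\rho}+4\sum_aa^2\ind\{y\ge a\},\qquad \sum_aa^2\ind\{y\ge a/2\}\le6y^2 .\]
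Summing over the $O(\log n)$ levels proves (\ref{eq_norms}).

Take $g\in\mg-h^*$ within $\eps$ of $f$. Then (\ref{eq_emp}) and (\ref{eq_norms}) give (\ref{eq_reg}). Finally, (\ref{eq_thr}) says exactly that $\gamma(2+p)>\max(c_1,c_2)$, that is, $2\rho>2/(2+p)$. The last claim follows from (A4), with $\nu$ small enough. \qed

\subsection{Proof of Proposition \ref{prop_lower}}
Let $h_0,h_1\in\mg$ agree at $x_0$ and differ at $x_1$. Put $T=n^{1/(1+\gamma)}$ and $w=c_0T^{-\gamma}$, with $c_0\le1/4$. Let $(X_t)$ be the following stationary ergodic Markov chain on $\{x_0,x_1\}$. At each step, with probability $1/T$, the state is redrawn from the law that gives mass $w$ to $x_1$. Otherwise it stays where it is. The errors are i.i.d. standard Gaussian and independent of the chain.

Let $g_1,g_2$ be as in the definition of weak dependence. By the Markov property,
\[ |\cov(g_1,g_2)|\le w\,e^{-r/T}\,\mathrm{osc}(g_1)\,\mathrm{osc}(g_2),\]
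where the oscillations satisfy $\mathrm{osc}(g_1)\le\min(2,u\lip(g_1))$ and $\mathrm{osc}(g_2)\le\min(2,v\lip(g_2))$. Their product is at most $4\psi$ for each of the five choices of $\psi$. Since $we^{-r/T}\le c_0\gamma^\gamma r^{-\gamma}$, assumption (A3) holds when $c_0$ is small enough.

The event $X_1=\dots=X_n=x_0$ has probability at least $1-w-nw/T\ge1/2$. On this event, the data have the same law under $h_0$ and under $h_1$. The two risks of any estimator thus add up to at least $\frac14w\,(h_0(x_1)-h_1(x_1))^2$, and $w=c_0n^{-\gamma/(1+\gamma)}$. \qed

\end{document}
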